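# GLOBAL ALGORITHMS FOR QUADRATIC MINIMIZATION PROBLEMS OVER FIXED POINT SETS: A SPECTRAL TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem

$$\min_{x\in F(S)\cap\Omega}\ \frac{\mu}{2}\langle Bx,x\rangle+\frac12\|x\|^2$$

in a separable infinite-dimensional Hilbert space. Here $S$ is a nonexpansive self-mapping of a closed convex neighborhood $C$ of the origin, $\Omega$ is the solution set of an equilibrium problem, and $B$ is any bounded linear operator for which the Hessian $Q$ is nonzero. We determine how many successive norm limits a deterministic algorithm needs in order to find a global solution, when one exists, from values of the mappings. One limit suffices exactly when $Q$ is strongly positive. Two suffice when the essential spectrum of $Q$ is nonnegative. Otherwise no finite number suffices, even if the solution is unique.

Suppose further that $C$ is the unit ball and that $Q$ is invertible, with positive essential spectrum and $k\ge1$ negative eigenvalues. For small $\delta\le\varepsilon$, we show that order $\varepsilon^{-k/2}\delta^{-1}$ evaluations are necessary and sufficient for a deterministic method to reach fixed point residual $\delta$ and a value at most $\varepsilon$ above the global minimum.

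**Key Words and Phrases:** Nonexpansive mapping, equilibrium problem, indefinite quadratic minimization, essential spectrum, solvability complexity index, oracle complexity.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 90C20, 90C26, 90C60, 03E15.

## 1. Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space and $C\subset H$ is nonempty, closed and convex. We are given a nonexpansive mapping $S:C\to C$ with fixed point set $F(S)$, a bifunction $F:C\times C\to\mathbb R$, and a mapping $A:C\to H$ which is $\alpha$-inverse-strongly monotone for some $\alpha>0$, that is,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

We write $\Omega$ for the set of $z\in C$ which solve the equilibrium problem

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.$$

For a bounded linear operator $B$ and a constant $\mu\ge0$, Yao, Liou and Yao [18] posed the problem

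$$\min_{x\in F(S)\cap\Omega}\ g(x),\qquad g(x)=\frac\mu2\langle Bx,x\rangle+\frac12\|x\|^2. \tag{1.1}$$

They solved it for strongly positive $B$, which their proofs also take to be self-adjoint. They used an implicit scheme and the explicit scheme

$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[(I-\alpha_n(I+\mu B))ST_r(x_n-rAx_n)\big], \tag{1.2}$$

where $P_C$ is the metric projection and $T_r$ is the resolvent of $F$.

Strong convexity is also the basic hypothesis of Xu [16] and Yamada [17]. Ogura and Yamada [11] treated merely convex objectives in finite dimensions. Boţ, Chenchene and Hulett [2] recently obtained rates for convex objectives over monotone inclusions, and weak convergence under a geometric condition. For nonconvex objectives, methods such as that of Samadi, Burbano and Yousefian [13] aim at stationary points. Vavasis [15] showed that a quadratic with $k$ negative eigenvalues can be minimized globally to accuracy $\varepsilon$ over an explicitly given polytope by solving $O(\varepsilon^{-k/2})$ convex problems. On the side of lower bounds, Park and Ryu [12] proved that a fixed point residual $\delta$ requires order $1/\delta$ evaluations. Neumann [10] studied the degree of noncomputability of fixed points.

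These results do not say for which $B$ problem (1.1) can be solved. Scheme (1.2) cannot solve it in general: if $0$ is feasible and $x_0=0$, the iterates never move. We answer the question for every bounded $B$ and all deterministic algorithms. Put

$$Q=I+\frac\mu2(B+B^*),\qquad\text{so that}\qquad g(x)=\frac12\langle Qx,x\rangle.$$

Let $\lambda_0\le\lambda_e$ be the least points of the spectrum and of the essential spectrum of $Q$. If $Q\neq0$ and $0\in\operatorname{int}C$, we prove that the number of successive limits needed is as follows.

| Spectrum of $Q$ | A solution exists | The solution is unique and $C$ is bounded |
|---|---|---|
| $\lambda_0>0$ | 1 | 1 |
| $\lambda_0\le0<\lambda_e$ | 2 | 1 |
| $\lambda_e=0$ | 2 | 2 |
| $\lambda_e<0$ | $\infty$ | $\infty$ |

Thus strong positivity of $Q$ is necessary for any theorem of the kind proved in [18]. With one more limit, however, many nonconvex problems can be solved globally, and further limits give nothing more.

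We also construct an explicit variant of (1.2) with a moving anchor. Under the hypotheses stated in the abstract, its cost has the optimal order $\varepsilon^{-k/2}\delta^{-1}$. In particular, the factors found separately in [15] and [12] must be multiplied: work cannot be shared between the convex subproblems so as to lower this order.

Several ideas come from earlier work. Counting limits is Hansen's solvability complexity index [5], and Colbrook [3] used descriptive set theory to bound that index from below. The selection in Theorem 3.1 is in the spirit of Jayne and Rogers [6]. Non-Borel phenomena in norm attainment go back to Kaufman [7]. The grid in Theorem 3.5 follows [15], and Theorem 3.6 uses a resisting oracle in the sense of [9].

## 2. Preliminaries

The bifunction is subject to the usual conditions:

(H1) $F(x,x)=0$ on $C$;

(H2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;

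(H4) every $F(x,\cdot)$ is convex and lower semicontinuous.

By [4], for $r>0$ and $x\in H$ there is exactly one $z=T_rx\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover, $T_r$ is firmly nonexpansive. We fix $0<r<2\alpha$ and set

$$T=ST_r(I-rA),\qquad K=F(S)\cap\Omega,\qquad g^*=\inf_Kg.$$

The solution set of (1.1) is denoted by $\Sigma$. In all our lower bounds $A=0$ and $F=0$, so that $T=S$ and $K=F(S)$.

Regard $C$, $B$ and $\mu$ as known. An *instance* is a choice of the remaining data with $\Sigma\ne\emptyset$. A *procedure* evaluates $S$, $A$ and $T_r$ at finitely many points and returns a vector. The values it receives are exact. Each query, the decision to stop and the output are arbitrary deterministic functions of the earlier answers; they need not even be measurable.

An *algorithm with $N\geq1$ limits* is a family of procedures whose outputs satisfy

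$$\lim_{n_1\to\infty}\cdots\lim_{n_N\to\infty}x_{n_1,\dots,n_N}\in\Sigma$$

on every instance, with all limits taken in norm. The *height* of (1.1) is the least such $N$, or $\infty$ if there is none.

The spectral theorem gives the following facts.

(S1) If $\lambda_e\ge0$, the negative part $Q_-$ of $Q$ is compact. Hence $g$ is weakly sequentially lower semicontinuous.

(S2) If $\lambda_e>0$, the spectral subspace of $(-\infty,0]$ is finite-dimensional, and $Q$ is strongly positive on its orthogonal complement $H_+$.

(S3) If $\lambda_e=0$, every closed subspace of finite codimension contains unit vectors $v$ with $\|Qv\|$ arbitrarily small.

(S4) If $\lambda_e<0$, then $-\langle Q\cdot,\cdot\rangle$ is an equivalent inner product on some closed infinite-dimensional subspace.

We use standard properties of proximal mappings and subdifferentials, and the demiclosedness of $I-T$; see [1]. Six lemmas will also be needed.

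**Lemma 2.1.** *The mapping $T$ is nonexpansive. If $K\neq\emptyset$, then $F(T)=K$.*

*Proof.* Put $R=T_r(I-rA)$, so that $F(R)=\Omega$. The properties of $T_r$ and $A$ give

$$\|Rx-Rz\|^2\le\|x-z\|^2-r(2\alpha-r)\|Ax-Az\|^2-\|(x-Rx)-(z-Rz)-r(Ax-Az)\|^2.$$

So $T$ is nonexpansive. If $z\in K$ and $x=Tx$, then $\|x-z\|\le\|Rx-z\|$. Hence $Ax=Az$ and $Rx=x$, and then $Sx=x$. The other inclusion is clear. □

**Lemma 2.2.** ([16]) *Let $R:H\to H$ be nonexpansive with $F(R)\neq\emptyset$. Let $G$ be bounded, self-adjoint and strongly positive, and let $b\in H$. For any $y^0$, the sequence*

$$y^{n+1}=\Big(I-\frac{G}{n+1}\Big)Ry^n+\frac{b}{n+1}$$

*converges in norm to the minimizer of $\frac12\langle Gy,y\rangle-\langle b,y\rangle$ over $F(R)$.*

**Lemma 2.3.** (Kirszbraun–Valentine [14]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

A *tree* is a set of finite sequences of natural numbers which contains the empty sequence and is closed under taking initial segments. A *branch* is an infinite sequence all of whose initial segments lie in the tree. Spaces of subsets of a countable set carry the product topology. The next fact is classical.

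**Lemma 2.4.** *No Borel set of trees contains all trees with exactly one branch and excludes all trees without branches.*

*Proof.* Let $E\subset\mathbb N^{\mathbb N}$ be Borel. By [8, Theorem 13.7], $E=f(P)$ for a closed set $P\subset\mathbb N^{\mathbb N}$ and a continuous injection $f$ on $P$.

For $a\in\mathbb N^{\mathbb N}$, let $\mathcal T_a$ consist of the empty sequence and all $b|_n$ such that $b\in P$ and $f(b)|_n=a|_n$. This tree depends continuously on $a$, and its set of branches is $f^{-1}(a)$.

A set as in the statement would therefore have every Borel set $E$ as a continuous preimage. This contradicts the strictness of the Borel hierarchy [8, Theorem 22.4]. □

A single exact value of a mapping could encode its whole fixed point set. The following construction prevents this. Let $D_1,D_2,\dots$ be closed convex sets which meet the closed unit ball. For $\tau\subset\mathbb N$ and $x\in C$, put

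$$K_\tau=C\cap\bigcap_{j\in\tau}D_j,\qquad\phi_\tau(y)=\sup_{j\in\tau}2^{-j}d(y,D_j)^2,$$

$$S_\tau x=\operatorname*{argmin}_{y\in C}\Big\{\phi_\tau(y)+\frac12\|y-x\|^2\Big\},$$

where $\phi_\emptyset=0$. Let $\mathcal P=\{\tau:K_\tau\ne\emptyset\}$. The proximal mapping $S_\tau$ is nonexpansive, and $F(S_\tau)=K_\tau$ for $\tau\in\mathcal P$.

**Lemma 2.5.** *Run a countable family of procedures on the mappings $S_\tau$, $\tau\in\mathcal P$.*

(i) *All queries belong to a countable set $Z$ which does not depend on $\tau$.*

(ii) *Each procedure stops on a Borel subset of $\mathcal P$, and its output is a Borel function of $\tau$ there.*

(iii) *Suppose that $K_\tau\cap Z=\emptyset$ and that a procedure stops on $S_\tau$. Then there is $N$ such that it gives the same output for every $\tau'$ which agrees with $\tau$ on $\{1,\dots,N\}$.*

*Proof.* Let $\tau\in\mathcal P$, $x\in C\setminus K_\tau$ and $a=S_\tau x$. If $\phi_\tau(a)=0$, then $a\ne x$ and $\phi_\tau(y)\le\|y-a\|^2$ for all $y$. A short move from $a$ towards $x$ would then lower the function which $a$ minimizes. Hence $\phi_\tau(a)>0$.

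We have $d(y,D_j)\le\|y\|+1$. So for some $N$, all terms with $j>N$ are smaller than $\phi_\tau(a)/2$ near $a$, while $\phi_\tau>\phi_\tau(a)/2$ there. If $\tau'$ agrees with $\tau$ on $\{1,\dots,N\}$, then $\phi_{\tau'}=\phi_\tau$ near $a$. Convexity now gives $S_{\tau'}x=a$.

In particular, for every $x\in C$ the value $S_\tau x$ belongs to the countable set $\{S_\sigma x:\sigma\text{ finite}\}$. (For $x\in K_\tau$, take $\sigma=\emptyset$.) Each procedure therefore has only countably many possible finite histories, which proves (i).

Since $\tau\mapsto\phi_\tau(y)$ is continuous for every $y$, each set $\{\tau:S_\tau x=a\}$ is closed. So each history occurs on a relatively closed subset of $\mathcal P$, which proves (ii). For (iii), apply the first two paragraphs to the finitely many queries made. □

**Lemma 2.6.** *Let each of $\{b_i\}_{i=1}^m$, $\{v_j\}_{j=1}^n$ and $\{e_j\}_{j=1}^n$ be orthonormal. Suppose that $e_j$ is orthogonal to $b_1,\dots,b_m,v_1,\dots,v_j$ for every $j$. Then there are an index $i$ and a vector $y\in b_i+\operatorname{span}\{e_1,\dots,e_n\}$ such that*

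$$\langle y,v_j-e_j\rangle=0\quad(1\le j\le n),\qquad\|y\|^2\le1+\frac nm.$$

*Proof.* Define

$$y_i^0=b_i,\qquad c_{ij}=\langle y_i^{j-1},v_j\rangle,\qquad y_i^j=y_i^{j-1}+c_{ij}e_j.$$

The orthogonality assumptions give $\langle y_i^n,v_j\rangle=c_{ij}=\langle y_i^n,e_j\rangle$.

Let $w_i^j$ be the component of $y_i^j$ orthogonal to $v_1,\dots,v_j$. Then

$$c_{ij}=\langle w_i^{j-1},v_j\rangle,\qquad w_i^j=w_i^{j-1}-c_{ij}v_j+c_{ij}e_j.$$

Since $e_j$ is orthogonal to $v_j$ and to all $w_i^{j-1}$, this step preserves inner products. Thus $w_1^j,\dots,w_m^j$ are orthonormal for every $j$, and Bessel's inequality gives $\sum_ic_{ij}^2\le1$.

It follows that $\sum_i\|y_i^n\|^2\le m+n$. Take for $y$ the shortest $y_i^n$. □

## 3. Main results

We first construct an algorithm with two limits, assuming $\lambda_e\ge0$. By (S1) there is a compact, injective, self-adjoint operator $L$ with $Q+L^2\ge0$. For example, take the square root of the sum of $Q_-$ and an injective positive compact operator.

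For $m\ge1$, let $U_m$ be a finite $1/m$-net of $\{Lx:\|x\|\le m\}$. For each $u\in U_m$, start from $y^0_{m,u}=0$ and iterate

$$y_{m,u}^{n+1}=\Big(I-\frac{Q+L^2+I/m}{n+1}\Big)TP_Cy_{m,u}^n+\frac{Lu}{n+1}. \tag{3.1}$$

Choosing the sequence with the lowest value is not enough, because that choice may jump between distant solutions. We break ties as follows.

A *test of level $i$* is a function

$$\varphi(y)=\max\{\|y\|-j/i,\ \|Ly-v\|-1/i\},\qquad j\ge1,\ v\in U_{i+j}.$$

Its *radius* is $j/i$, and $y$ *passes* it if $\varphi(y)\le0$. Arrange the tests of each level in a sequence with nondecreasing radii. Every $x$ passes some test of level $i$ with radius at most $\|x\|+1/i$.

Let $I_m$ be the finite set of tuples $\iota=(\varphi_1,\dots,\varphi_m,u)$, where $\varphi_i$ has level $i$ and radius at most $m$, and $u=u(\iota)\in U_m$. Order $I_m$ lexicographically, using any order on $U_m$. Put

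$$e_\iota^n=\max\Big\{g(y_{m,u}^n)-\min_{u'\in U_m}g(y_{m,u'}^n),\ \varphi_1(y_{m,u}^n),\dots,\varphi_m(y_{m,u}^n)\Big\}$$

and $c_\iota^n=\min\{1,\max\{0,2-m^{1/3}e_\iota^n\}\}$. The output is

$$x_{m,n}=\sum_{\iota\in I_m}\Big(c_\iota^n\prod_{\iota'<\iota}(1-c_{\iota'}^n)\Big)y_{m,u(\iota)}^n. \tag{3.2}$$

It requires finitely many evaluations of $T$.

**Theorem 3.1.** *Suppose that $\lambda_e\ge0$ and $\Sigma\neq\emptyset$. Then $\lim_{m\to\infty}\lim_{n\to\infty}x_{m,n}$ exists in norm and is a global solution of (1.1).*

*Proof.* There are three steps.

(1) The inner limits exist.

(2) For large $m$, a distinguished tuple $\iota_m^*$ has $\lim_nc^n_{\iota_m^*}=1$.

(3) The inner limits converge to a solution.

*Proof of (1).* By Lemmas 2.1 and 2.2, $y_{m,u}^n$ converges to the minimizer $y_{m,u}$ over $K$ of

$$g(y)+\frac12\|Ly-u\|^2+\frac1{2m}\|y\|^2.$$

Formula (3.2) is continuous in these finitely many vectors. Hence $e_\iota^n$, $c_\iota^n$ and $x_{m,n}$ have limits $e_\iota$, $c_\iota$ and $x_m$.

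*Proof of (2).* Put $\Sigma_0=\Sigma$. Let $\varphi_i^*$ be the first test of level $i$ passed by some point of $\Sigma_{i-1}$, and put

$$\Sigma_i=\{x\in\Sigma_{i-1}:\varphi_i^*(x)\le0\}.$$

By (S1), the nested nonempty sets $\Sigma_i$, $i\ge1$, are weakly sequentially compact. Choose $x^*$ in their intersection. By minimality, the radius of $\varphi_i^*$ is at most $\|x^*\|+1/i$.

For $m\ge\|x^*\|+1$, choose $u\in U_m$ with $\|Lx^*-u\|\le1/m$. Then $\iota_m^*=(\varphi_1^*,\dots,\varphi_m^*,u)$ belongs to $I_m$. Comparing $y=y_{m,u}$ with $x^*$ gives

$$g(y)-g^*+\frac12\|Ly-u\|^2+\frac1{2m}\|y\|^2\le\frac1{2m^2}+\frac1{2m}\|x^*\|^2.$$

Since $g(y)\ge g^*$, we obtain

$$g(y)-g^*=O(m^{-1}),\qquad\|Ly-Lx^*\|=O(m^{-1/2}),\qquad\|y\|\le\|x^*\|+m^{-1/2}.$$

Therefore $e_{\iota_m^*}=O(m^{-1/2})$, and $c_{\iota_m^*}=1$ for large $m$. We also see that $\min_{u'\in U_m}g(y_{m,u'})\to g^*$.

*Proof of (3).* By (2), for large $m$ the vector $x_m$ is a convex combination of points $y_{m,u(\iota)}$ with $\iota\le\iota_m^*$ and $e_\iota<2m^{-1/3}$. Choose any such tuple $\iota_m$, and let $y_m$ be its point. It suffices to show that $y_m\to x^*$. Note that $y_m\in K$ and $g(y_m)\to g^*$.

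We claim that, for each $i$, the $i$-th test of $\iota_m$ is eventually $\varphi_i^*$. Suppose this holds at all lower levels. Then the $i$-th test eventually equals $\varphi_i^*$ or one of its finitely many predecessors. If a predecessor $\varphi$ occurred infinitely often, the corresponding $y_m$ would be bounded. A weak cluster point of them would lie in $\Sigma_{i-1}$ and pass $\varphi$. This contradicts the choice of $\varphi_i^*$ and proves the claim.

Consequently, for every $i$,

$$\limsup_m\|y_m\|\le\|x^*\|+\frac1i,\qquad\limsup_m\|L(y_m-x^*)\|\le\frac2i.$$

Since $L$ is injective, $y_m$ converges weakly to $x^*$. The bound on the norms makes the convergence strong. □

Next we show that the second limit cannot be removed.

**Theorem 3.2.** *Suppose that $0\in\operatorname{int}C$, $Q\ne0$ and $\lambda_0\le0\le\lambda_e$. Then no algorithm with one limit solves (1.1). If $\lambda_e=0$, this remains true when only instances with a unique solution are allowed.*

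*Proof.* There are two steps.

(1) There are nested convex sets whose minimizers do not converge.

(2) Any algorithm can be made to follow these minimizers on a single instance.

*Proof of (1).* If $\lambda_e>0$, first fix a unit eigenvector $v$ for $\lambda_0$, and make the following choice inside $v^\perp$. Choose linearly independent $p,d$ with $\langle Qp,d\rangle>0$. After shortening $d$, there is $c>0$ such that

$$\langle Q(p-sd),d\rangle\ge c,\qquad0\le s\le1.$$

If $\lambda_e>0$, put $v_j=(-1)^jv$. If $\lambda_e=0$, use (S3) to choose orthonormal $v_j$, orthogonal to $p,d,Qp,Qd$, with $\|Qv_j\|\le c2^{-j-4}$. Set

$$p_j=p-2^{-j}d+v_j,\qquad E_j=\overline{\operatorname{conv}}\{p_i:i\ge j\}.$$

Every $x\in E_j$ equals $(1-\theta)p_j+\theta x'$ for some $x'\in E_{j+1}$ and $\theta\in[0,1]$. Thus $x=p-sd+w$, where

$$0\le s\le2^{-j}-\theta2^{-j-1},\qquad w\in\overline{\operatorname{conv}}\{v_i:i\ge j\},\qquad\|w-v_j\|\le2\theta.$$

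It follows that

$$g(x)-g(p_j)\ge c\theta2^{-j-1}+g(w)-g(v_j).$$

If $\lambda_e>0$, then $g(w)\ge g(v_j)$. If $\lambda_e=0$, then

$$|g(w)-g(v_j)|=\tfrac12|\langle Q(w+v_j),w-v_j\rangle|\le c\theta2^{-j-3}.$$

In both cases $p_j$ is the only minimizer of $g$ on $E_j$, and $\|p_{j+1}-p_j\|\ge1$.

The set $E_\infty=\bigcap_jE_j$ is nonempty and weakly compact, so $g$ attains its minimum on it. If $\lambda_e=0$, then $E_\infty=\{p\}$.

*Proof of (2).* Consider the half-spaces $\{x:\langle a,x\rangle\le b\}$ which meet the unit ball, where $a$ lies in a countable dense set and $b$ is rational. List them as $D_1,D_2,\dots$, each infinitely often. By separation, every nonempty closed convex subset of the unit ball is the intersection of those $D_i$ which contain it.

Suppose that the outputs $x_n(\tau)$ come from an algorithm with one limit, and let $Z$ be given by Lemma 2.5. The set $E_1$ lies in a closed affine subspace which misses the origin. So the sets $tE_1$, $t>0$, are pairwise disjoint. We can therefore fix $t>0$ such that $tE_1$ misses $Z$ and lies in both $C$ and the unit ball.

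Put $\tau_1=\{i:D_i\supset tE_1\}$ and $n_0=N_0=0$. Suppose that $K_{\tau_j}=tE_j$. Since the algorithm is correct, there is $n_j>n_{j-1}$ with

$$\|x_{n_j}(\tau_j)-tp_j\|<t/4.$$

Choose $N_j>N_{j-1}$ for this output as in Lemma 2.5(iii), and put

$$\tau_{j+1}=\tau_j\cup\{i>N_j:D_i\supset tE_{j+1}\}.$$

Then $K_{\tau_{j+1}}=tE_{j+1}$, so the construction continues.

For $\tau=\bigcup_j\tau_j$ we have $K_\tau=tE_\infty$. Hence $S_\tau$ is an instance, and its solution is unique if $\lambda_e=0$. But $x_{n_j}(\tau)=x_{n_j}(\tau_j)$ for all $j$, and consecutive terms of this subsequence are at least $t/2$ apart. This is a contradiction. □

**Theorem 3.3.** *Suppose that $0\in\operatorname{int}C$ and $\lambda_e<0$. Then no algorithm with finitely many limits solves (1.1), even when only instances with a unique solution are allowed.*

*Proof.* In the subspace given by (S4), choose vectors $e_s$ which are orthonormal for $-\langle Q\cdot,\cdot\rangle$ and indexed by the nonempty finite sequences $s$ of natural numbers. Let $|s|$ be the length of $s$, and let $sn$ denote $s$ followed by $n$.

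For $t>0$, let $D$ consist of the vectors

$$x=t\sum_{s\neq\emptyset}2^{-|s|/2}\theta_se_s,\qquad\text{where }\ \theta_\emptyset=1,\quad\theta_s\ge0,\quad\sum_n\theta_{sn}\le\theta_s\ \text{ for all }s.$$

The coefficients of each length have sum at most $1$. Hence

$$-2g(x)=t^2\sum_{l\ge1}2^{-l}\sum_{|s|=l}\theta_s^2\le t^2. \tag{3.3}$$

Equality holds exactly when one coefficient of each length equals $1$. The corresponding indices are then the initial segments of a single infinite sequence.

The set $D$ is closed and convex, and it contains $0$. By (3.3) and (S4), we can fix $t$ so small that $D\subset C$.

Apply Lemma 2.5 to the countable family formed by $D$ and the sets $D_s=\{x\in D:\theta_s=0\}$, $s\ne\emptyset$. For a tree $\mathcal T$, let $\tau(\mathcal T)$ select $D$ and all $D_s$ with $s\notin\mathcal T$. The map $\mathcal T\mapsto\tau(\mathcal T)$ is continuous.

By (3.3), the points of $K_{\tau(\mathcal T)}$ with $g=-t^2/2$ correspond bijectively to the branches of $\mathcal T$. When such points exist, they are exactly the minimizers.

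Suppose that an algorithm as in the statement exists. Its iterated limit $x(\mathcal T)$ is a Borel function on the Borel set of trees where it is defined. This follows from Lemma 2.5(ii), because $H$ is complete and separable. Therefore

$$\{\mathcal T:\ x(\mathcal T)\text{ is defined},\ x(\mathcal T)\in K_{\tau(\mathcal T)},\ g(x(\mathcal T))=-t^2/2\}$$

is Borel. It contains every tree with exactly one branch and no tree without branches. This contradicts Lemma 2.4. □

When $\lambda_0>0$, Lemma 2.2 with $R=TP_C$, $G=Q$ and $b=0$ is an algorithm with one limit. Together with Theorems 3.1–3.3, this gives the trichotomy.

**Theorem 3.4.** *Suppose that $0\in\operatorname{int}C$ and $Q\neq0$. The height of (1.1) is $1$ if $\lambda_0>0$, it is $2$ if $\lambda_0\le0\le\lambda_e$, and it is $\infty$ if $\lambda_e<0$.*

We turn to the cost of approximate solutions when $\lambda_0\le0<\lambda_e$. As is customary in bilevel optimization [19], we allow a small infeasibility. Call $x\in C$ an *$(\varepsilon,\delta)$-solution* if

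$$g(x)\le g^*+\varepsilon,\qquad\|x-Tx\|\le\delta.$$

Let $H_0$ be the spectral subspace of $(-\infty,0]$, and put $k_0=\dim H_0$. From now on,

$$L=(1+\|Q\|)^{1/2}P_{H_0},\qquad G=Q+L^2.$$

By (S2), $G\ge\gamma I$ for some $\gamma>0$. Our explicit algorithm is

$$x_{n+1}=P_C\big[(I-\alpha_nG)ST_r(x_n-rAx_n)+\alpha_nLu_n\big],\qquad x_0\in C, \tag{3.4}$$

where the anchor $u_n$ moves through a grid in $H_0$.

**Theorem 3.5.** *Suppose that $C$ is bounded, $K\ne\emptyset$ and $\lambda_0\le0<\lambda_e$. For $\varepsilon,\delta\in(0,1]$, the parameters in (3.4) and a set of recording times can be fixed in advance so that the recorded iterate with least value is an $(\varepsilon,\delta)$-solution. The number of steps is at most*

$$c_1\varepsilon^{-k_0/2}\delta^{-1},$$

*where $c_1$ depends only on $Q$ and $C$. Moreover, every sequence of $(1/n,1/n)$-solutions $z_n$ satisfies $d(z_n,\Sigma)\to0$.*

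*Proof.* By scaling, assume that $C$ lies in the unit ball. In orthonormal coordinates on $H_0$, let $\mathcal U=[-\|L\|,\|L\|]^{k_0}$. Choose $M\ge\max\{\|G\|,\|L\|\}$ such that $\|Gy-Lu\|\le M$ for all $y\in C$ and $u\in\mathcal U$.

For $0<t\le1/M$ and $u\in\mathcal U$, put

$$h_u(x)=g(x)+\tfrac12\|Lx-u\|^2,\qquad W_{t,u}x=P_C[Tx-t\nabla h_u(Tx)].$$

The mapping $W_{t,u}$ is one step of (3.4), and it is a contraction with constant $1-t\gamma$. For $x\in C$, write $x^+=W_{t,u}x$ and $\rho=\|x-x^+\|/t$. There are three steps.

(1) For every $z\in K$,

$$h_u(x^+)\le h_u(z)+\frac{\rho^2}{2\gamma},\qquad\|x^+-Tx^+\|\le t(M+\rho). \tag{3.5}$$

(2) The stated number of steps suffices.

(3) $d(z_n,\Sigma)\to0$.

*Proof of (1).* Put $y=Tx$. Since $\gamma I\le G\le I/t$,

$$h_u(x^+)-h_u(z)\le\langle\nabla h_u(y),x^+-z\rangle+\frac1{2t}\|x^+-y\|^2-\frac\gamma2\|y-z\|^2.$$

The projection satisfies $t\langle\nabla h_u(y),x^+-z\rangle\le\langle y-x^+,x^+-z\rangle$. Hence

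$$2t\big(h_u(x^+)-h_u(z)\big)\le(1-t\gamma)\|y-z\|^2-\|x^+-z\|^2.$$

Now $\|y-z\|\le\|x-z\|\le\|x^+-z\|+t\rho$, and $(1-t\gamma)(a+b)^2\le a^2+b^2/(t\gamma)$ for all real $a,b$. This gives the first inequality in (3.5). The second follows from $\|x^+-Tx\|\le tM$ and $\|Tx-Tx^+\|\le t\rho$.

*Proof of (2).* A *round* consists of $\lceil2/(t\gamma)\rceil$ steps with fixed $(t,u)$. It divides $\rho$ by at least $4$. Halving $t$ replaces $\rho$ by at most $2\rho+M$. Replacing $u$ by $u'$ increases $\rho$ by at most $M\|u-u'\|$.

Define $\eta\in(0,1]$ by $\eta^2(k_0+M^2/\gamma)=\varepsilon$. Take a grid in $\mathcal U$ with mesh at most $\eta$ and $O(\eta^{-k_0})$ nodes. Order it so that consecutive nodes are neighbors. Starting with the anchor at the first node, proceed as follows.

(a) Perform one round for each of $t=1/M,\ 1/(2M),\dots$, ending with the first $t$ for which $2Mt\le\delta$. Initially $\rho\le2M$, so $\rho\le M$ after each round. Keep the last $t$ from now on.

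(b) Perform $\lceil\log_4(1/\eta)\rceil$ further rounds. Then $\rho\le M\eta$.

(c) At each node in turn, perform one round and then one more step, and record the result. The bound $\rho\le M\eta$ holds after each of these rounds.

By (3.5), all recorded points have residual at most $\delta$. By (S1) there is $z\in\Sigma$, and some node $u$ satisfies $\|Lz-u\|^2\le k_0\eta^2$. The point recorded at that node satisfies

$$g(x^+)\le h_u(x^+)\le g^*+\frac{k_0\eta^2}2+\frac{M^2\eta^2}{2\gamma}\le g^*+\varepsilon.$$

The total number of steps is $O\big(\delta^{-1}(1+\log(1/\eta)+\eta^{-k_0})\big)$. Since $k_0\ge1$, this is the required bound.

*Proof of (3).* Let a subsequence of $\{z_n\}$ converge weakly to $z$. Demiclosedness gives $z\in K$. By (S1), $z\in\Sigma$ and $g(z_n)\to g(z)$ along the subsequence. Since $L$ has finite rank,

$$\langle Gz_n,z_n\rangle=2g(z_n)+\|Lz_n\|^2\to\langle Gz,z\rangle$$

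along it. As $G$ is strongly positive, the subsequence converges in norm. Since $\{z_n\}$ is bounded, (3) follows. □

The next theorem bounds the cost of every procedure from below.

**Theorem 3.6.** *Let $C$ be the closed unit ball. Suppose that $\lambda_e>0$ and that $Q$ has $k\ge1$ negative eigenvalues, counted with multiplicity. There are $c_2,\varepsilon_0>0$, depending only on $Q$, with the following property. If $0<\delta\le\varepsilon\le\varepsilon_0$, every procedure which returns an $(\varepsilon,\delta)$-solution on all instances makes at least*

$$c_2\varepsilon^{-k/2}\delta^{-1}$$

*evaluations of $S$ on some instance.*

*Proof.* Divide $g$ and $\varepsilon$ by $\|Q\|$, so that $\|Q\|=1$. Put $\Delta=8\varepsilon+50\delta$, which is $O(\varepsilon)$. There are four steps.

(1) We choose about $\Delta^{-k/2}$ separated points with a common value $\ell$.

(2) We give a rule for answering queries.

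(3) Under this rule, every query with residual at most $\delta$ has value greater than $\ell+\Delta/8+\varepsilon$.

(4) If there are few queries, the answers come from an instance with $g^*\le\ell+\Delta/8$.

*Proof of (1).* Let $H_-$ be the negative spectral subspace. Take a unit vector $d\in H_+$ and put $\ell=g(d/8)\in(0,1/2)$. For $u\in H_-$, set

$$s(u)=\Big(\frac{\ell-g(u)}{g(d)}\Big)^{1/2},\qquad p(u)=u+s(u)d.$$

Then $g(p(u))=\ell$, $s(0)=1/8$ and $\nabla s(0)=0$. On a small ball of $H_-$ we therefore have $\|p(u)\|\le1/4$ and, for some $c>0$,

$$\langle Qp(u),p(u')\rangle-2\ell=-g(u-u')-(s(u)-s(u'))^2g(d)\ge c\|u-u'\|^2.$$

Take $\varepsilon_0$ so small that $\Delta\le\ell$. A grid in that ball gives points $p_1,\dots,p_m$, with $m\ge c'\Delta^{-k/2}$, such that

$$\|p_i\|\le\tfrac14,\qquad g(p_i)=\ell,\qquad\langle Qp_i,p_l\rangle\ge2\ell+\Delta\quad(i\ne l). \tag{3.6}$$

*Proof of (2).* The space $Y=\{y\in H_+:y\perp d,\ y\perp Qd\}$ is infinite-dimensional. It is orthogonal to all $p_i$ and $Qp_i$, and $g\ge0$ on it. Choose orthonormal $b_1,\dots,b_m\in Y$, and put

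$$\beta=\frac{2\delta}\ell,\qquad\kappa=\Big(\frac\Delta{4\beta}\Big)^{1/2}.$$

Then $\beta\kappa^2=\Delta/4$ and $\kappa\delta\le\Delta/4$. Define

$$a_i(x)=2\ell+\Delta-\langle Qp_i,x\rangle+\kappa\langle b_i,x\rangle,$$

$$E=\Big\{\sum_i\omega_ip_i:\ \omega_i\ge0,\ \sum_i\omega_i\ge1\Big\}.$$

Let $\psi=\beta\max\{0,a_1,\dots,a_m\}$ on the closed convex set $E+Y$, and let $\psi=+\infty$ elsewhere. Let $J$ be the proximal mapping of $\psi$.

We build a linear isometry $V$ as the queries arrive. Initially $V$ is the identity on $Y^\perp$. Suppose that it is defined on $Y^\perp\oplus\operatorname{span}\{v_1,\dots,v_{j-1}\}$, with $Vv_l=e_l$, and that $x\in C$ is queried.

If $Jx$ lies outside this domain, let $v_j\in Y$ be its normalized component orthogonal to the domain. Choose a unit vector $e_j\in Y$ orthogonal to

$$b_1,\dots,b_m,\qquad v_1,\dots,v_j,\qquad e_1,\dots,e_{j-1},$$

and set $Vv_j=e_j$. Whether or not $V$ has been extended, answer

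$$Sx=P_CVJx.$$

These answers are nonexpansive on the set of queries. They are orthogonal to every $b_i$, because $P_C$ is radial.

*Proof of (3).* Let $x$ be a query with $\|x-Sx\|\le\delta$. Put $q=Jx$, $\xi=x-q$ and $x^\circ=2p_1$. Then $x^\circ\in E$, $\|x^\circ\|\le1/2$ and $Vx^\circ=x^\circ$. By (3.6), $a_i(x^\circ)\le-\ell$ for all $i$.

Since $V$ is an isometry and $C$ is the unit ball,

$$\|x-x^\circ\|^2\ge\|Vq-x^\circ\|^2+2\langle\xi,q-x^\circ\rangle,$$

$$\|Vq-x^\circ\|^2\ge\|Sx-x^\circ\|^2+\|Vq-Sx\|.$$

Also $\|x-x^\circ\|^2-\|Sx-x^\circ\|^2\le3\delta$. Hence

$$2\langle\xi,q-x^\circ\rangle+\|Vq-Sx\|\le3\delta. \tag{3.7}$$

The first term is nonnegative, because $\xi\in\partial\psi(q)$ and $x^\circ$ minimizes $\psi$. In particular, $\|x-Vq\|\le4\delta$.

Write $\xi=\nu+\beta\sum_i\theta_i\nabla a_i$, where $\nu\in Y^\perp$ is normal to $E+Y$ at $q$, $\theta_i\ge0$ and $\sum_i\theta_i\le1$. Suppose that $\max_ia_i(q)>0$. Then the $\theta_i$ have sum $1$ and are supported on the maximizing indices. So $\langle\xi,q-x^\circ\rangle\ge\beta\ell=2\delta$, which contradicts (3.7). Thus $a_i(q)\le0$ for all $i$.

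Since $\langle b_i,Sx\rangle=0$, we have

$$\langle b_i,q\rangle=\langle b_i,x\rangle-\beta\kappa\theta_i\ge-\delta-\beta\kappa.$$

Put $w=P_{Y^\perp}q\in E$. The inequalities $a_i(q)\le0$ give

$$\langle Qp_i,w\rangle\ge2\ell+\Delta-\kappa\delta-\beta\kappa^2\ge2\ell+\frac\Delta2.$$

Multiply by the coefficients $\omega_i$ of $w$ and add. This yields $g(w)\ge\ell+\Delta/4$.

Finally, $P_{Y^\perp}Vq=w$, so $x$ is within $4\delta\le1$ of $w+P_Yx$. Therefore

$$g(x)\ge g(w)+g(P_Yx)-6\delta\ge\ell+\frac\Delta4-6\delta>\ell+\frac\Delta8+\varepsilon.$$

*Proof of (4).* Suppose that there are at most

$$n=\Big\lfloor m\Big(\frac1{16\beta}-1\Big)\Big\rfloor$$

queries. Take $i$ and $y$ from Lemma 2.6, and put $z=p_i-(\Delta/\kappa)y$. Then

$$\|z-p_i\|^2\le4\beta\Delta\Big(1+\frac nm\Big)\le\frac\Delta4.$$

So $z\in C$ and $g(z)\le\ell+\Delta/8$.

We have $z\in E+Y$ and $a_i(z)=0$, and (3.6) gives $a_l(z)\le0$ for $l\ne i$. Hence $z$ minimizes $\psi$, and $Jz=z$.

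Moreover, $z$ is orthogonal to every $v_j-e_j$. Thus $\langle Vq,z\rangle=\langle q,z\rangle$ for all $q$ in the domain of $V$. For each query $x$, it follows that

$$\|Sx-z\|\le\|VJx-z\|=\|Jx-z\|\le\|x-z\|.$$

We may therefore set $Sz=z$, extend $S$ by Lemma 2.3, and compose with $P_C$. The result is an instance which agrees with all the answers and has $g^*\le\ell+\Delta/8$.

Now consider a procedure which always stops after fewer than $n$ evaluations of $S$ and returns a point of $C$. Run it against the rule in (2), and treat its output as one last query. By (3) and (4), that output is not an $(\varepsilon,\delta)$-solution of the resulting instance. For small $\varepsilon_0$ we have $n\ge c_2\varepsilon^{-k/2}\delta^{-1}$, which proves the theorem. □

If $Q$ is invertible, then $k_0=k$. Also, when the solution is unique, the last assertion of Theorem 3.5 gives an algorithm with one limit. Combining the preceding theorems, we obtain the following result.

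**Theorem 3.7.** (i) *Let $C$ be the closed unit ball. Let $Q$ be invertible, with $\lambda_e>0$ and $k\ge1$ negative eigenvalues. For $0<\delta\le\varepsilon\le\varepsilon_0$, the least worst-case number of evaluations with which a procedure finds an $(\varepsilon,\delta)$-solution is of order $\varepsilon^{-k/2}\delta^{-1}$, with constants depending only on $Q$. Algorithm (3.4) attains this order.*

(ii) *Let $C$ be bounded, $0\in\operatorname{int}C$ and $Q\ne0$. On instances with a unique solution, the height of (1.1) is $1$, $2$ or $\infty$ according as $\lambda_e>0$, $\lambda_e=0$ or $\lambda_e<0$.*

**Remark 3.8.** Let $C$ be the unit ball of $L^2(0,1)$, and let $-B$ be the inverse of $-d^2/dx^2$ with Dirichlet conditions. Then (1.1) has height $1$ for $\mu<\pi^2$ and height $2$ for $\mu\ge\pi^2$. For $k\ge1$ and $k^2\pi^2<\mu<(k+1)^2\pi^2$, Theorem 3.7(i) applies with this $k$.

For $B=-I$, problem (1.1) asks for a point of least norm in $F(S)\cap\Omega$ when $\mu<1$, and for a point of greatest norm when $\mu>1$. The first problem has height $1$ and the second has infinite height.

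**Remark 3.9.** We make no claim about randomized algorithms, and no efficiency is claimed for (3.2). When $Q$ has a nontrivial kernel, the exponents in Theorems 3.5 and 3.6 differ, and we do not determine the exact cost. The trichotomy of Theorem 3.4 does include that case.
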